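# A Langevin-hard region in the spiked matrix-tensor model of order three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sarao Mannelli, Biroli, Cammarota, Krzakala, Urbani and Zdeborová predicted that the Langevin algorithm fails on the spiked matrix-tensor model in a region where approximate message passing (AMP) succeeds. Their evidence was a landscape heuristic and an extrapolated divergence of the relaxation time of the Langevin state evolution, the equations that describe the algorithm in infinite dimension. We prove that this time is infinite on an open set of parameters. The tensor has order three, the matrix noise variance satisfies $\Delta_*\le\Delta_2<1$, and the tensor noise variance satisfies $\Delta_3\le\delta_*$, for absolute constants that we do not compute. In this region, the state evolution started from any small enough overlap $\varepsilon$ keeps an overlap $O(\varepsilon)$ for all time, while AMP reaches overlap at least $1-\Delta_3$. The proof uses no ansatz for the aging regime. It shows that the states able to amplify the signal are too few to carry the entropy of the dynamics.

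## I. Motivation

Langevin dynamics is a standard way to sample a posterior distribution, and one would like to know whether it recovers a hidden signal whenever message passing does. Sarao Mannelli et al. [1] studied this question in the spiked matrix-tensor model. They wrote down the Langevin state evolution (LSE), a version with a signal of the equations of [2], and integrated it numerically from a small positive overlap. The time needed to find the signal appeared to diverge inside the AMP-easy phase. They proposed a formula for the boundary of this *Langevin-hard* region and left open whether the divergence really occurs. Similar predictions for gradient flow followed in [3].

Equations of this kind are rigorous on bounded time intervals [4], and their long-time behavior is known at high temperature [5]. When only a matrix is observed, the dynamics can be diagonalized and recovery is well understood [6]. When only a tensor is observed, failure follows from an entropic barrier at zero overlap [7]. That barrier is absent here, because for $\Delta_2<1$ the signal term outweighs the entropy of the sphere. What resists the signal is the aging of a mixed spin glass at low temperature. The limiting energy of aging is known for pure models as the temperature tends to zero [8], while the recent description of mixed models in [9] rests on an ansatz.

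We prove that the divergence occurs. In a region of parameters, the overlap stays within a constant factor of its initial value forever (Theorem 1). This is more than the absence of exponential growth. An aging system keeps responding to forces applied long ago, so the overlap could grow slowly, for instance as a power of time, and still reach the signal in finite time. To exclude this we control the response on all time scales at once.

The argument borrows several ideas:

- the bound on violations of the fluctuation-dissipation theorem by entropy production [10], see also [11];
- the algorithmic threshold energy [12,13];
- Subag's uniform estimates for Hessians and for many orthogonal samples [12,14];
- Gaussian conditioning and annealed large deviations for dynamics [15];
- the pinning argument of [16].

Our count of marginal critical points is related in spirit to the replica computation of [17].

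## II. The spiked matrix-tensor model

For $x,y\in\mathbb R^N$ write $\langle x,y\rangle=x\cdot y/N$ and $|x|^2=\langle x,x\rangle$. Write $\operatorname{tr}_N=N^{-1}\operatorname{tr}$. The signal $x^*$ is a standard Gaussian vector. One observes
$$Y_{ij}=\frac{x_i^*x_j^*}{\sqrt N}+\xi_{ij}\quad(i<j),\qquad T_{ijk}=\frac{\sqrt2}{N}x^*_ix^*_jx^*_k+\xi_{ijk}\quad(i<j<k),$$
with independent centered Gaussian noises of variances $\Delta_2$ and $\Delta_3$. The Hamiltonian of [1] is
$$\mathcal H(x)=-\frac{1}{\Delta_2\sqrt N}\sum_{i<j}Y_{ij}x_ix_j-\frac{\sqrt2}{\Delta_3N}\sum_{i<j<k}T_{ijk}x_ix_jx_k .$$

Set
$$a=1/\Delta_2,\qquad b=\beta^2=1/\Delta_3,\qquad Q(q)=aq^2/2+bq^3/3 .$$
Up to monomials with a repeated index, $-\mathcal H(x)=H(x)+NQ(\langle x,x^*\rangle)$. Here $H=H_2+H_3$ is a sum of independent homogeneous Gaussian polynomials of degrees two and three, with $\mathbb EH(x)H(y)=NQ(\langle x,y\rangle)$. We also use
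$$h=H/N,\quad h_k=H_k/N,\quad A(y)=\nabla^2H(y),\quad \sigma(y)=\sqrt{Q''(|y|^2)},\quad\bar\sigma=\sqrt{Q''(1)} .$$

Throughout, $a\in[1,2]$ and $\beta$ is large. The letters $K$ and $c$ denote positive absolute constants that may change from line to line. Unless stated otherwise, $o(1)$ refers to $N\to\infty$, and $o_\beta(1)$ refers to $\beta\to\infty$.

## III. Message passing and the Bayes-optimal error

The state evolution of AMP is $m\mapsto1-1/(1+am+bm^2)$ [1]. This map is increasing, and it moves $m>0$ upward exactly when $(a+bm)(1-m)>1$. For $\Delta_2<1$, its iterates therefore converge from every positive overlap to the unique root $m_{\rm AMP}\in(0,1)$ of $(a+bm)(1-m)=1$. Testing $m=1-1/b$ gives
$$m_{\rm AMP}\ge1-\Delta_3 .$$
By the replica-symmetric formula [1, Theorem 1], $1-m_{\rm AMP}$ is also the minimal mean squared error.

## IV. Langevin algorithm and its state evolution

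The algorithm is the diffusion on the sphere $\{|x|=1\}$ given by
$$d\mathsf x_t=\big(I-\mathsf x_t\mathsf x_t^{\top}/N\big)\big(-\nabla\mathcal H(\mathsf x_t)\,dt+\sqrt2\,dB_t\big)-(1-1/N)\,\mathsf x_t\,dt .$$
It starts from $x_0/|x_0|$, where $x_0=\varepsilon x^*+\sqrt{1-\varepsilon^2}\,g$, the vector $g$ is an independent standard Gaussian, and $0\le\varepsilon\le1/2$.

The LSE involves a symmetric correlation $C$, a response $R$, and the overlap $m$, which is called $\overline C$ in [1]. For $t>s$,
$$\begin{aligned}
\partial_tC(t,s)&=-\mu(t)C(t,s)+Q'(m(t))m(s)+\int_0^tR(t,u)Q''(C(t,u))C(s,u)\,du+\int_0^sR(s,u)Q'(C(t,u))\,du,\\
\partial_tR(t,s)&=-\mu(t)R(t,s)+\int_s^tR(t,u)Q''(C(t,u))R(u,s)\,du,\\
\dot m(t)&=-\mu(t)m(t)+Q'(m(t))+\int_0^tR(t,u)Q''(C(t,u))m(u)\,du .
\end{aligned}\tag{1}$$
The boundary conditions are $C(t,t)=R(t,t^-)=1$, $R(s,t)=0$ and $m(0)=\varepsilon$. The constraint $C(t,t)=1$ fixes the multiplier:
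$$\mu=1+mQ'(m)+2e_2+3e_3,\qquad e_2(t)=a\int_0^tR(t,u)C(t,u)\,du,\qquad e_3(t)=b\int_0^tR(t,u)C(t,u)^2du. \tag{2}$$

Appendix B checks that (1) has a unique global solution, that $C,R,m\ge0$, and that this solution describes the algorithm as $N\to\infty$. It also describes the simpler *flat process* in $\mathbb R^N$, started from $x_0$:
$$dx_t=f_t(x_t)\,dt+\sqrt2\,dB_t,\qquad f_t(x)=\nabla\hat H(x)+Q'(m(t))\,x^*-\mu(t)\,x. \tag{3}$$
Here $\hat H$ is $H$ times a smooth radial cutoff equal to $1$ on $|x|\le2$ and to $0$ on $|x|\ge3$. We set $\hat H=0$ on the unlikely event that the norm bounds of Lemma A(i) fail.

## V. Behavior of the Langevin algorithm at all times

**Theorem 1.** *There are absolute constants $\Delta_*\in(0,1)$ and $\delta_*>0$ with the following property. Consider the model of order three with $\Delta_*\le\Delta_2<1$ and $0<\Delta_3\le\delta_*$. There are $\varepsilon_*>0$ and $K_*<\infty$, depending only on $(\Delta_2,\Delta_3)$, such that for every $\varepsilon\in[0,\varepsilon_*]$ the solution of (1) satisfies*
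$$0\le m(t)\le K_*\varepsilon\quad\text{and}\quad\int_0^tR(t,u)\,du\le K_*\qquad\text{for all }t\ge0 .$$
*Consequently, for every $t_{\max}$ that does not depend on $N$,*
$$\sup_{t\le t_{\max}}|\langle\mathsf x_t,x^*\rangle|\le K_*\varepsilon+o(1)\quad\text{in probability.}$$

The relaxation time of [1] is the time at which $m$ reaches half of its equilibrium value $m_{\rm AMP}$. In the region of Theorem 1 it is infinite for all small $\varepsilon>0$. Since $\Delta_*$ does not depend on $\Delta_3$, the region includes problems that AMP solves with arbitrarily small error.

## VI. Glassy origin of the trapping

Because $Q''(C)=a+2bC$, the growth of $m$ is controlled by a single function of one time,
$$\Lambda(t)=\mu(t)-2b\int_0^tR(t,u)C(t,u)\,du=\mu(t)-\frac{2b}{a}e_2(t).$$
We will see that $\Lambda$ can be close to $2\sqrt a$ at late times only if the state of the system is centered very near the algorithmic threshold energy. There are very few such states. On the other hand, the dynamics spreads early over exponentially many states, and the second law prevents it from giving up that entropy.

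To make this precise, let $S$ denote differential entropy divided by $N$. The free entropy of the flat process is
$$F_N(t)=\mathbb E\hat H(x_t)/N+S(x_t\mid H,x^*).$$
Appendix C shows that, along a subsequence, $F_N$ converges to a function $F$ such that $F+Q(m)$ is nondecreasing. Let $\Pi$ be the Stieltjes measure of $F+Q(m)$, which we call the entropy production. It satisfies
$$\Pi((0,t))\le K\beta\qquad\text{whenever }m(t)\le1/b. \tag{4}$$
The free entropy of a single threshold state turns out to be, up to $o_\beta(1)$,
$$F_*=\tfrac23\bar\sigma+\tfrac12\log(2\pi/\bar\sigma)-\tfrac14 .$$

**Proposition 2 (early times).** *There is an absolute constant $c_0>0$ such that, if $\beta$ exceeds an absolute constant and $\varepsilon$ is small enough given $(a,\beta)$, then $F(t_0)\ge F_*+c_0$ for some $t_0\le\beta^5$.*

**Proposition 3 (late times).** *There is an absolute constant $\eta_0\in(0,1)$ such that, if $\beta$ exceeds an absolute constant, the following holds for some $L=L(a,\beta)$. If $t\ge\beta^5+L$, if $m\le1/L$ on $[0,t+L]$, and if $\Pi((t-L,t+L))\le1/L$, then $\Lambda(t)\ge2\sqrt a+\eta_0$.*

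Proposition 2 is proved in Appendix D. It is used in Appendix E to prove Proposition 3.

*Proof of Theorem 1.* Take $1/\Delta_*=1+\eta_0/2$, and take $\delta_*$ so small that Proposition 3 applies. We may enlarge $L$ so that $b/L<\eta_0/2$.

Suppose that $m\le1/L$ on $[0,t_1]$. By (4) and Fubini's theorem, the times $t\in[L,t_1-L]$ with $\Pi((t-L,t+L))>1/L$ have measure at most $KL^2\beta$. Also $\Lambda\ge-Kb$, since $e_2\le K$ by Lemmas A and B. Hence, on $[0,t_1]$,
$$w(t):=\exp\int_0^t\big(2\sqrt a+\eta_0-\Lambda(u)\big)_+du\le K_1,$$
where $K_1$ depends on $(a,\beta)$ but not on $t_1$ or $\varepsilon$.

Let $\chi(t)=\int_0^tR(t,u)w(u)\,du$. We claim that $\chi<w/\sqrt a$. Since $R,C\ge0$ and $w$ is nondecreasing, at a first time of equality (1) would give
$$\dot\chi=w-\mu\chi+\int_0^tR(t,u)\big(a+2bC(t,u)\big)\chi(u)\,du\le\frac{w}{\sqrt a}\big(2\sqrt a-\Lambda\big)<\frac{\dot w}{\sqrt a},$$
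which is impossible.

Next, for $\varepsilon>0$ we claim that $m<2\varepsilon w$ on $[0,t_1]$. At a first time of equality, the bound on $\chi$ would give
$$\dot m\le2\varepsilon w\,\big(a+bm+\sqrt a-\Lambda\big)<2\varepsilon\dot w,$$
because $a-\sqrt a+bm<\eta_0$. This is again impossible.

Thus $m\le2K_1\varepsilon$ on $[0,t_1]$. If $2K_1\varepsilon<1/L$, then $m$ never reaches $1/L$, so $t_1$ is arbitrary. If $\varepsilon=0$, then $m\equiv0$. In both cases $\int_0^tR(t,u)\,du\le\chi(t)\le K_1$. The statement for finite $N$ follows from Lemma B. ∎

## VII. Discussion and perspectives

Theorem 1 establishes a Langevin-hard region but does not locate its boundary. The prediction of [1] for order three is that the region is $\sqrt{\Delta_3/2}<\Delta_2<1$. We cover only a corner of it, and the constants $1-\Delta_*$ and $\delta_*$ produced by the proof are very small.

The order three is used in an essential way. It makes $Q''$ affine, so that $\Lambda$ is a function of the energies alone. The dimension is also sent to infinity before the time, as in [1]. We make no claim about times that grow with $N$, where the positivity of $R$ would have to be controlled against finite-size fluctuations.

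## Appendix A: Uniform properties of the landscape

Call a random vector $w$ *$\rho'$-spread* if it is centered, $|w|\le4$, and $\mathbb E\langle w,v\rangle^2\le\rho'$ for all $|v|=1$.

**Lemma A.** *Fix $a$, $\beta$ and $\rho>0$. There is $\rho'>0$ such that the following hold with probability tending to one.*

*(i) For all $y$, $|h_2(y)|\le K|y|^2$ and $|h_3(y)|\le K\beta|y|^3$. Hence $\|A(y)\|\le K\sigma(y)$ and $\|A(y)-A(y')\|\le K\beta|y-y'|$.*

*(ii) The spectral distribution of $A(y)/\sigma(y)$ is within $o(1)$ of the semicircle law on $[-2,2]$, uniformly in $y$.*

*(iii) For all $|y|\le2$ and all $\rho'$-spread $w$, whose law may depend on $H$,*
$$\mathbb E_w\big\langle w,(A(y)-2\sigma(y))_+w\big\rangle\le\rho, \tag{A1}$$
$$\mathbb E_w\Big[\tfrac12\langle w,A(y)w\rangle+3h_3(w)-\sigma(y)|w|^2-\frac{9b|w|^4}{2\sigma(y)}\Big]\le\rho. \tag{A2}$$

*Proof.* Part (i) is the standard net bound on the norm of a Gaussian tensor, followed by polarization.

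For fixed $y$, the compression of $A(y)/\sigma(y)$ to $y^\perp$ is a GOE matrix. We use two facts about the GOE [18]. Its spectral distribution deviates from the semicircle by a fixed amount with probability $e^{-\Omega(N^2)}$. Its $k$-th largest eigenvalue exceeds $2+r$ with probability $e^{-N(k\iota(r)+o(1))}$, where $\iota(r)>0$.

By (i), $A(y)/\sigma(y)$ is a $K$-Lipschitz function of the unit vector $(\sqrt a,\sqrt{2b}\,y)/\sigma(y)$. A union bound over a net of size $e^{O(N)}$ gives (ii). It also shows that, uniformly in $y$, at most $k(r)$ eigenvalues exceed $(2+r)\sigma(y)$. The left side of (A1) is then at most $K\beta(r+k(r)\rho')$, which proves (A1).

Let $\psi_y(w)$ be the bracket in (A2). On the sphere $\{w\perp y,\ |w|^2=r\}$ its random part has covariance
$$N^{-1}\big(\sigma^2\langle w,w'\rangle^2/2+3b\langle w,w'\rangle^3\big),\qquad\sigma=\sigma(y).$$
The Sudakov–Fernique comparison with a linear process bounds the expected maximum of this part by $\sqrt{\sigma^2r^2+9br^3}\le\sigma r+9br^2/(2\sigma)$. Concentration and a net in $r$ give $\mathbb E\sup_{w\perp y,|w|\le4}\psi_y(w)\le o(1)$.

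Following [14], consider $k^{-1}\sum_{i\le k}\psi_y(w_i)$ for such vectors with $|\langle w_i,w_j\rangle|\le1/k$ when $i\ne j$. Its variance is at most $Kb/(kN)$. By the Borell–TIS inequality, its supremum exceeds $\rho/4$ with probability at most $e^{-ck\rho^2N/b}$. For large $k$ this beats a fine net of points $y$. If $\rho'$ is small, then $k$ independent copies of $w$ are, with probability near one, nearly orthogonal to each other and to the net point closest to $y$. Since $\psi$ is bounded and Lipschitz, (A2) follows. ∎

We call $H$ *regular* if these properties hold. We will also use that, for the semicircle law $\nu_{\rm sc}$ and $\zeta\ge2$,
$$\tfrac12\le\int\log(\zeta-\lambda)\,\nu_{\rm sc}(d\lambda)\le\tfrac12+(\zeta-2). \tag{A3}$$
Indeed, the integral equals $1/2$ at $\zeta=2$, and its derivative lies in $(0,1]$.

## Appendix B: Derivation of the state evolution

This appendix is standard in substance [4,15]. We need its formulas later. For a finite signed measure $\omega$ on a bounded time interval, put
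$$z=\int x_t\,\omega(dt),\qquad R_z(u)=\int R(t,u)\,\omega(dt),\qquad C_z(u)=\int C(t,u)\,\omega(dt).$$

**Lemma B.** *The system (1)–(2) has a unique global solution, which depends continuously on $\varepsilon$. It satisfies $0\le C,m\le1$ and $R\ge0$. For the flat process, in probability,*
$$\langle x_t,x_s\rangle\to C(t,s),\qquad\langle x_t,x^*\rangle\to m(t),\qquad\langle x_t,B_{s'}-B_s\rangle\to\sqrt2\int_s^{s'}R(t,u)\,du,$$
$$h_2(z)\to a\int R_zC_z,\qquad h_3(z)\to b\int R_zC_z^2. \tag{B1}$$
*Two runs with the same $H$ and independent $(x^*,g,B)$ are asymptotically orthogonal. Also $\sup_{t\le t_{\max}}|\mathsf x_t-x_t|\to0$ in probability. Finally, as kernels,*
$$C\succeq2RR^\top+b\,R\,C^{\circ2}R^\top, \tag{B2}$$
*where $\circ$ denotes the entrywise product.*

*Proof.* Picard iteration gives a unique local solution, continuous in $\varepsilon$. We first work on its interval of existence.

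*The Euler scheme.* Let $X=(x^0,\dots,x^n)$ be the Euler scheme of step $\delta$ for (3), with $H$ in place of $\hat H$. Matrices will act on the time index. Put $(\Theta X)_k=y_k:=x^{k-1}$, with $y_0=0$, and
$$(DX)_0=x^0,\qquad(DX)_k=(x^k-x^{k-1})/\delta+\mu((k-1)\delta)\,x^{k-1}.$$
The scheme reads
$$Z:=DX-\phi x^*=\nabla H(\Theta X)+\xi .$$
Here $\phi_0=\varepsilon$ and $\phi_k=Q'(m((k-1)\delta))$. The vectors $\xi_k\sim\mathcal N(0,n_kI)$ are independent, with $n_0=1-\varepsilon^2$ and $n_k=2/\delta$. Define deterministic matrices row by row, with $Q'$ and $Q''$ applied entrywise:
$$\begin{gathered}\Gamma'=\Theta\Gamma\Theta^\top,\qquad V=\operatorname{diag}(n_k)+Q'(\Gamma'),\qquad\Sigma=Q''(\Gamma')\circ(\Theta G),\\ G=(D-\Sigma\Theta)^{-1},\qquad\Gamma=G(V+\phi\phi^\top)G^\top .\end{gathered}\tag{B3}$$
Put $\zeta=Z-\Sigma\Theta X$, so that $X=G(\zeta+\phi x^*)$. We claim that the Gram matrix of $\zeta$ tends to $V$ and that $\langle\zeta_k,x^*\rangle\to0$.

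*Gaussian conditioning.* For fixed points $y_k$, the covariance of $Z$ is the operator
$$(\mathcal Vw)_k=n_kw_k+\sum_jQ'(\langle y_k,y_j\rangle)\,w_j+\sum_jQ''(\langle y_k,y_j\rangle)\,\langle y_k,w_j\rangle\,y_j. \tag{B4}$$
Each $y_k$ is determined by $x^*$ and the earlier $Z_j$. So, given $x^*$ and $Z_0,\dots,Z_{k-1}$, the field $H$ is conditioned as if the points were fixed. With $w=\mathcal V^{-1}Z$ on these indices, the conditional mean of $h(y)$ is $\sum_jQ'(\langle y,y_j\rangle)\langle y,w_j\rangle$, and that of $\xi_j$ is $n_jw_j$.

Assume the claim for these indices. Then $\langle x^l,(V^{-1}\zeta)_j\rangle\to G_{lj}$, so $\mathcal V(V^{-1}\zeta)=Z+o(1)$. Since $\mathcal V\succeq\min_kn_k$, this gives $w=V^{-1}\zeta+o(1)$. Hence $\zeta_k$ is conditionally Gaussian with mean $\sum_{j<k}V_{kj}w_j+o(1)$. Its covariance is asymptotically the Schur complement of $V$ times the identity, plus a term of bounded rank and norm. This proves the claim by induction.

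The Gram matrix of $X$ therefore tends to $\Gamma$. For a fixed linear combination $z$ of the $x^k$, the quantities $h_2(z)$, $h_3(z)$ and $\langle z,\xi_j\rangle$ have conditional variance $O(1/N)$, so they are given by the conditional means above. For two runs listed one after the other, the same induction works with block-diagonal matrices, because $Q'(0)=0$.

*The limit $\delta\to0$.* The identities
$$(D-\Sigma\Theta)\Gamma=(V+\phi\phi^\top)G^\top,\qquad(D-\Sigma\Theta)G=I,\qquad(D-\Sigma\Theta)G\phi=\phi$$
form an Euler discretization of (1). By Gronwall's lemma, $\Gamma\to C$, $G\phi\to m$, and $G_{kj}/\delta\to R$ for $j\ge1$. The drift in (3) is Lipschitz uniformly in $N$, so the Euler error is small uniformly in $N$. The cutoff is inactive with high probability. This gives all the limits for the flat process, and (B2) follows from (B3).

As long as $m\ge0$, all entries in (B3) are nonnegative for small $\delta$. Then $C,R\ge0$ and $\dot m\ge-\mu m$, so $m$ stays positive if $\varepsilon>0$. If $\varepsilon=0$, then $m\equiv0$. The limits above give $C,m\le1$, $e_2\le K$ and $e_3\le K\beta$. Comparison with the constant kernel $\bar\sigma^2$ gives $R(t,s)\le e^{2\bar\sigma(t-s)}$. So the solution is global.

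*The spherical process.* The drift of $\mathsf x_t$ is $-\nabla\mathcal H(x)-(1-1/N-\langle x,\nabla\mathcal H(x)\rangle)x$. With high probability it is Lipschitz on $|x|\le2$, uniformly in $N$. At the point $x_t$ it equals $f_t(x_t)+o(1)$, by (2) and (B1). Indeed, the monomials with a repeated index contribute a gradient of norm $O(\|x_t\|_\infty/\sqrt N)+o(1)$, and this vanishes because the law of $x_t$ is rotation invariant. Projecting the noise changes it by $o(1)$. Gronwall's lemma concludes. ∎

In particular, $\mu\le K\beta$ whenever $m\le1/b$, and $\int_0^tR(t,u)^2du\le1/2$.

## Appendix C: Entropy production

Let $p_t$ be the density of $x_t$ given $(H,x^*)$. Put $v_t=f_t-\nabla\log p_t$ and $\pi_N(t)=\mathbb E|v_t(x_t)|^2$. Then $\partial_tp_t=-\operatorname{div}(p_tv_t)$. The drift is the gradient of $NU_t$, where
$$U_t(x)=\hat H(x)/N+Q'(m(t))\langle x,x^*\rangle-\mu(t)|x|^2/2 .$$
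The usual entropy identity is
$$\tfrac{d}{dt}\big[\mathbb EU_t(x_t)+S(x_t\mid H,x^*)\big]=\pi_N(t)+\mathbb E(\partial_tU_t)(x_t).$$
All moments of $|x_t|$ are bounded, so Lemma B gives $\mathbb E|x_t|^2\to1$ and $\mathbb E\langle x_t,x^*\rangle\to m(t)$. Therefore
$$F_N(t)+Q(m(t))-F_N(s)-Q(m(s))=\int_s^t\pi_N+o(1). \tag{C1}$$
Moreover $F_N\le K\beta$ and $F_N(0)\ge-K$. By Helly's theorem we may fix, for each solution of (1), a subsequence along which $F_N\to F$ pointwise. Then $\pi_N\,dt\to\Pi$, and (4) holds.

For an open interval $I$, put $\operatorname{err}(I)=\sqrt{|I|\,\Pi(I)}$.

**Lemma C.**

*(i) If $I\subset(0,t)$, the total variation on $I$ of $u\mapsto C(t,u)-\int_0^uR(t,u')\,du'$ is at most $\operatorname{err}(I)$.*

*(ii) If $m\le1/b$ on $I$, then $e_2$, $e_3$ and $\mu$ oscillate by at most $K\beta\operatorname{err}(I)$ on $I$.*

*(iii) Let $u\ge0$. Among $n$ consecutive intervals of length $\ell$ starting at $u+1$, there is one, $J$, such that $|C(t,u')-C(t',u')|\le Kb\sqrt{\ell/n}$ for all $t,t'\in J$ and all $u'\le u$.*

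*Proof.* (i) This is the bound of [10]. Let $\Phi_u(x)=\mathbb E[x_t\mid x_u=x,H,x^*]$. Itô's formula and an integration by parts give
$$\tfrac{d}{du}\mathbb E\langle x_t,x_u\rangle=\mathbb E\langle\Phi_u,f_u\rangle+2\,\mathbb E\operatorname{tr}_N\nabla\Phi_u=\mathbb E\langle\Phi_u,v_u\rangle+\mathbb E\operatorname{tr}_N\nabla\Phi_u .$$
The first term on the right is at most $(1+o(1))\sqrt{\pi_N(u)}$ in absolute value. The integral of the second over $[s,s']$ is $\mathbb E\langle x_t,B_{s'}-B_s\rangle/\sqrt2$, which tends to $\int_s^{s'}R(t,u)\,du$. Sum over a partition and apply the Cauchy–Schwarz inequality.

(ii) If $\varphi$ is $L$-Lipschitz for $|\cdot|$, then $|\frac d{dt}\mathbb E\varphi(x_t)|\le L\sqrt{\pi_N(t)}$. Apply this to the truncations of $h_2$ and $h_3$, and to $\langle\cdot,x^*\rangle$.

(iii) Repeat (C1) with the density conditioned also on the path up to time $u$, and call the corresponding rate $\pi_N^u$. By Girsanov's formula, the conditional entropy at time $u+1$ is at least $-\frac14\int_u^{u+1}\mathbb E|f_t|^2dt\ge-Kb^2$. Hence $\int\pi^u_N\le Kb^2/n$ on one of the $n$ intervals, which we may take to be the same along a subsequence. For $u'\le u$ we have $|\frac d{dt}\mathbb E\langle x_t,x_{u'}\rangle|\le(1+o(1))\sqrt{\pi_N^u(t)}$. The claim follows by the Cauchy–Schwarz inequality. ∎

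Part (i) and (2) give, for $s<t$ in $I$,
$$1-C(t,s)^3\le3\int_s^tR(t,u)C(t,u)^2du+3\operatorname{err}(I)\le\mu(t)/b+3\operatorname{err}(I). \tag{C2}$$

## Appendix D: The free entropy at early times

### 1. Two runs rarely meet

**Lemma D1.** *Let $\beta$ be large, let $\varepsilon=0$, and let $\delta=\beta^5/n$ be small enough. Let $X$ and $\tilde X$ be runs of the Euler scheme with the same $H$ and independent noises. There is a property of $(H,X)$, called being good, which has probability tending to one and is such that, for large $N$,*
$$\mathbb P\big(X,\tilde X\text{ are good and }\langle x^k,\tilde x^k\rangle\ge1/2\text{ for some }k\big)\le e^{-cN}.$$
*The constant $c$ does not depend on $\beta$ or $\delta$.*

*Proof.* **Step 1: the matrix part is weak.** By (4), we can cut $(0,\beta^5)$ into $n_1\le K\beta^3$ open intervals of length at most $\beta^2$ and $\Pi$-measure at most $\beta^{-2}/16$. By (C2), $C\ge1/2$ within each of them.

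Let $\nu$ be a positive measure on $(0,\beta^5)$ with a density and with total mass $|\nu|$. Write $\nu C\nu=\iint C\,d\nu\,d\nu$. Then $\nu C^{\circ2}\nu\ge|\nu|^2/(4n_1)$. By Jensen's inequality, also $\nu C^{\circ2}\nu\ge(\nu C\nu)^2/|\nu|^2$. Multiplying the two bounds gives $\nu C^{\circ2}\nu\ge\nu C\nu/(2\sqrt{n_1})$. With (B2), every positive measure $\omega$ on $(0,\beta^5)$ satisfies
$$(\omega R)\,C\,(\omega R)\le K\beta^{-1/2}\,\omega C\omega. \tag{D1}$$

Write $V=\gamma\gamma^\top$ with $\gamma$ lower triangular, and put $\alpha=G\gamma$ and $\alpha'=\Theta\alpha$. Thus $\Gamma=\alpha\alpha^\top$. Define
$$\mathsf T=\sqrt a\,\gamma^{-1}\alpha'=\sqrt a\,\gamma^{-1}\Theta G\gamma,\qquad\mathsf U_{l;pi}=\sqrt b\sum_k(\gamma^{-1})_{lk}\,\alpha'_{kp}\alpha'_{ki}.$$
Both are contractions, since $a\Gamma'+b\Gamma'^{\circ2}\preceq V$. Let $\|\cdot\|_2$ be the Hilbert–Schmidt norm. Row $0$ of $\Theta G$ vanishes, and $V\succeq2/\delta$ on the other indices. Hence
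$$\|\mathsf T^{12}\|_2^2\le a^{12}\,\tfrac\delta2\operatorname{tr}\big[(\Theta G)^{11}\Gamma'((\Theta G)^{11})^\top\big].$$
As $\delta\to0$, the right side tends to $\frac12a^{12}\int_0^{\beta^5}\big(R^{11}C(R^{11})^\top\big)(t,t)\,dt$. By (D1) this is at most $K\beta^{5-11/2}$. So we may assume $\|\mathsf T^{12}\|\le1/2$.

**Step 2: a barrier must be crossed.** Call $X$ good if Lemma A(i) holds and the Gram matrix of $X$ is within $\delta'$ of $\Gamma$. The constant $\delta'$ is chosen last. For good runs, $e=\alpha^{-1}X$ and $\tilde e=\alpha^{-1}\tilde X$ are arbitrarily close to the Gram–Schmidt bases of $X$ and $\tilde X$.

Put $\Omega_{jk}=\langle e_j,\tilde e_k\rangle$, and let $r<1/4$ be a small absolute constant. If $\langle x^k,\tilde x^k\rangle\ge1/2$ for some $k$, then $\|\Omega\|_2\ge r$.

Up to a multiple of $\tilde x^{k-1}$, the vector $\tilde x^k$ is proportional to $g_k+O(\beta\sqrt\delta)$, where $g_k$ is a fresh standard Gaussian. Outside an event of probability $e^{-cr^2N}$, we have $|g_k|\ge1/2$, and the projection of $g_k$ on the span of $X,\tilde x^0,\dots,\tilde x^{k-1}$ has norm at most $r/10$, for every $k$. Then every column of $\Omega$ has norm at most $r$. So, for some $k$, the columns $0,\dots,k$ form a matrix of Hilbert–Schmidt norm in $[r,2r]$.

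Fix this $k$, and let $\mathbf X$ list the $n'$ vectors $x^0,\dots,x^n,\tilde x^0,\dots,\tilde x^k$. From now on, all matrices are replaced by their two-block diagonal versions. Since $\mathsf T$ is lower triangular, the bounds of Step 1 persist. The Gram matrix of $\mathbf X$ is arbitrarily close to one of the form
$$\Xi=\alpha(I+W)\alpha^\top,\qquad W\text{ symmetric with zero diagonal blocks},\qquad r\le\|W\|_2\le3r. \tag{D2}$$

**Step 3: the height of the barrier.** After integrating out $H$, the density of $\mathbf X$ is proportional to $(\det\mathcal V)^{-1/2}\exp(-\frac N2\langle Z,\mathcal V^{-1}Z\rangle)$. Here $Z=D\mathbf X$, the operator $\mathcal V$ is (B4), and inner products of sequences are summed over the index.

The last term of (B4) acts only on sequences with values in the span of $\mathbf X$. By the Wishart Jacobian, the density of the Gram matrix $\Xi$ is therefore $c_N\,\psi(\Xi)\,e^{-N\mathcal I(\Xi)}$. The functions $\psi>0$ and $\mathcal I$ are continuous and independent of $N$, and
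$$\mathcal I(\Xi)=\tfrac12\log\det V(\Xi)-\tfrac12\log\det\Xi+\tfrac12\langle Z,\mathcal V^{-1}Z\rangle,\qquad V(\Xi)=\operatorname{diag}(n_k)+Q'(\Theta\Xi\Theta^\top).$$
The total mass is one, so $c_N\le e^{N\mathcal I(\Gamma)+o(N)}$. By compactness, it suffices to prove $\mathcal I(\Xi)-\mathcal I(\Gamma)\ge cr^2$ for $\Xi$ as in (D2).

We have $V(\Xi)=\gamma(I+W')\gamma^\top$, where
$$W'=\mathsf TW\mathsf T^\top+\mathsf U(W\otimes W)\mathsf U^\top .$$
The last term has Hilbert–Schmidt norm at most $9r^2$. Put $d=(W-W')/2$, which is symmetric with zero diagonal blocks.

We use the inequality $\frac12\langle Z,\mathcal V^{-1}Z\rangle\ge\langle Z,w\rangle-\frac12\langle w,\mathcal Vw\rangle$ with
$$w=\gamma^{-\top}(I+d)(I+W)^{-1}\alpha^{-1}\mathbf X .$$
It is an equality when $W=0$. Note that $Z=\gamma\alpha^{-1}\mathbf X+\Sigma\Theta\mathbf X$ and $\langle y_k,w_j\rangle=(\alpha'(I+d)\gamma^{-1})_{kj}$. Define the symmetric bilinear form
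$$\mathsf S(M,M')=\sum_{k,j}Q''(\langle y_k,y_j\rangle)\,(\alpha'M\gamma^{-1})_{kj}\,(\alpha'M'\gamma^{-1})_{jk}.$$
Then
$$\langle Z,w\rangle=n'+\mathsf S(I,I+d),$$
$$\langle w,\mathcal Vw\rangle=\operatorname{tr}\big[(I+W')(I+d)(I+W)^{-1}(I+d)\big]+\mathsf S(I+d,I+d).$$
Also $\mathsf S(I,I)=0$, since $\alpha'\gamma^{-1}$ is strictly lower triangular.

Now expand to second order. The linear terms are traceless. Every remainder is a trace of at least three factors of Hilbert–Schmidt norm $O(r)$, so the constants do not depend on $n'$. We obtain
$$\begin{aligned}\mathcal I(\Xi)-\mathcal I(\Gamma)&\ge-\tfrac14\|W-W'\|_2^2+\operatorname{tr}[d(W-W')]-\tfrac12\|d\|_2^2-\tfrac12\mathsf S(d,d)-Kr^3\\&=\tfrac12\big(\|d\|_2^2-\mathsf S(d,d)\big)-Kr^3 .\end{aligned}$$
Only pairs $(k,j)$ in different blocks contribute to $\mathsf S(d,d)$. Hence
$$\mathsf S(d,d)=\operatorname{tr}[d\,\mathsf Td\,\mathsf T]+2\sum(d\mathsf U)_{i';pi}\,W_{pp'}\,(d\mathsf U)_{i;p'i'}\le\operatorname{tr}[d\,\mathsf Td\,\mathsf T]+2\|W\|\,\|d\|_2^2 .$$

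Let $\mathcal L$ be a contraction of a Hilbert space with $\|\mathcal L^{12}\|\le1/4$. Telescoping gives $\|v-\mathcal Lv\|\ge\|v\|/16$, and so
$$\|v\|^2-(v,\mathcal Lv)\ge\tfrac12\|v-\mathcal Lv\|^2\ge\|v\|^2/512 .$$
With $\mathcal LW=\mathsf TW\mathsf T^\top$, this gives $\|d\|_2\ge cr-Kr^2$. With $\mathcal Ld=\mathsf Td\,\mathsf T$, it gives $\|d\|_2^2-\operatorname{tr}[d\,\mathsf Td\,\mathsf T]\ge c\|d\|_2^2$. Thus $\mathcal I(\Xi)-\mathcal I(\Gamma)\ge cr^2-Kr^3$, and we fix $r$ small. ∎

### 2. The multiplier reaches its threshold value

**Lemma D2.** *If $m\le1/b$ on $[0,\beta^5]$, there is $t_0<\beta^5$ such that $\mu(t_0)\ge2\bar\sigma-\frac12-o_\beta(1)$ and $\liminf_N\pi_N(t_0)\le1$.*

*Proof.* By (4), there is an interval $I\subset(1,\beta^5)$ of length $\beta^{3/2}$ with $\Pi(I)\le K\beta^{-5/2}$. Let $t_c$ be its center. For $s<t$ in $I$ with $t-s\le\beta^{1/4}$, Lemma C(i) and (C2) give
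$$\int_s^tR(t,u)\,du=1-C(t,s)+O(\beta^{-9/8})\le K/\beta. \tag{D3}$$

For $\lambda\in[\beta^{-1/8},\beta^{-1/16}]$ put $\chi_\lambda(t)=\int_0^tR(t,u)e^{-\lambda(t-u)}du$. Since $\int R^2\le1/2$, lags above $\beta^{1/4}$ contribute less than any power of $1/\beta$, and we omit them. Thus $\chi_\lambda(t_c)\le K/\beta$. Since $\partial_tR\ge-K\beta R$, we also have $\chi_\lambda(t)\ge c/\beta$ on $[1,\beta^5]$.

Let $\kappa=\beta^{-5/4}$. The minimum of $\chi_\lambda(t)e^{\kappa|t-t_c|}$ over $[1,\beta^5]$ lies in $[c/\beta,K/\beta]$ and decreases in $\lambda$. There are of order $\log\beta$ dyadic values of $\lambda$. For one of them, the minima for $\lambda$ and $2\lambda$ have ratio $1+o_\beta(1)$. Let $t$ be a minimizer for this $\lambda$, and put $\chi=\chi_\lambda(t)$. Then
$$|t-t_c|\le K\beta^{5/4},\qquad\chi-\chi_{2\lambda}(t)=o_\beta(1)/\beta,\qquad\chi_\lambda(u)\ge\chi e^{-\kappa|t-u|}\ \text{ on }[1,\beta^5].$$
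The last inequality gives $\dot\chi_\lambda(t)\le\kappa\chi$. By (1),
$$\dot\chi_\lambda(t)=1-(\mu(t)+\lambda)\chi+\int_0^tR(t,u)Q''(C(t,u))e^{-\lambda(t-u)}\chi_\lambda(u)\,du .$$
It follows that
$$\mu(t)+\lambda+\kappa\ge\frac1\chi+\int_0^{\beta^{1/4}}R(t,t-\tau)\big[\bar\sigma^2-2b\big(1-C(t,t-\tau)\big)\big]e^{-(\lambda+\kappa)\tau}d\tau .$$
Removing $\kappa$ from the exponent costs at most $K\beta\kappa/\lambda=o_\beta(1)$.

Let $\varphi(\tau)=\int_0^{\tau\wedge\beta^{1/4}}R(t,t-\tau')\,d\tau'$, and let $\tau$ be an exponential random variable of rate $\lambda$. Then $\mathbb E\varphi=\chi$ and $\mathbb E\varphi^2=\int2\varphi\varphi'e^{-\lambda\tau}d\tau$. By (D3),
$$\mu(t)\ge1/\chi+\bar\sigma^2\chi-b\chi^2-b\operatorname{Var}\varphi-o_\beta(1).$$
If $\tau'$ is an independent copy of $\tau$, then $\tau\wedge\tau'$ has rate $2\lambda$. So
$$\operatorname{Var}\varphi\le\tfrac12\sup\varphi\cdot\mathbb E|\varphi(\tau)-\varphi(\tau')|=\sup\varphi\cdot\big(\chi-\chi_{2\lambda}(t)\big)=o_\beta(1)/b .$$
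With $r=\bar\sigma\chi\in[c,K]$, we conclude that
$$\mu(t)\ge2\bar\sigma+\bar\sigma(r-1)^2/r-r^2/2-o_\beta(1)\ge2\bar\sigma-\tfrac12-o_\beta(1).$$

By Lemma C(ii), $\mu$ changes by $O(\beta^{-1/4})$ on $[t,t+1]$. By Fatou's lemma, this interval contains a time $t_0$ with $\liminf\pi_N(t_0)\le1$. ∎

### 3. Proof of Proposition 2

For small $\varepsilon$ we have $m\le1/b$ on $[0,\beta^5]$. Take $t_0$ from Lemma D2, and pass to a subsequence along which $\pi_N(t_0)\le2$. Write $x=x_{t_0}$ and $\mu=\mu(t_0)$. Let $y=x+u^{-1/2}g'$, where $u=\beta^{5/6}$ and $g'$ is an independent standard Gaussian. All entropies and informations below are conditional on $(H,x^*)$. We have
$$S(x)=N^{-1}I(x;y)+S(x\mid y).$$

*The first term.* Let $X$ be the Euler run of Lemma D1 driven by the same $(g,B)$, and let $k\delta$ be closest to $t_0$. If $\varepsilon$ and $\delta$ are small, Gronwall's lemma shows that the event $\{X\text{ is good},\ |x^k-y|\le1/3\}$ has probability at least $2/3$.

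Two good points in one ball of radius $1/3$ have overlap above $1/2$. So by Lemma D1 and Markov's inequality, outside a negligible set of $H$,
$$\sup_{y'}\mathbb P\big(X\text{ is good},\ |x^k-y'|\le1/3\ \big|\ H\big)\le e^{-cN}.$$
The run $X$ does not depend on $x^*$. Data processing and Fano's inequality give $I(x;y)\ge I(X;y)\ge c_1N$, with $c_1>0$ absolute.

*The second term.* For a density with score $\mathsf s=\nabla\log p$ and a positive definite matrix $P$, the Gaussian logarithmic Sobolev inequality reads
$$S\ge\tfrac12\log2\pi+1-\tfrac12\operatorname{tr}_N\log P-\tfrac12\mathbb E\langle\mathsf s,P^{-1}\mathsf s\rangle .$$
Apply it to the law of $x$ given $y$, whose score is $\mathsf s=f_{t_0}(x)-u(x-y)-v_{t_0}(x)$. Take $P=\max(\mu+u-A(y),\,u/2)$, in the sense of functional calculus. Integration by parts gives
$$\mathbb E\langle\mathsf s,P^{-1}\mathsf s\rangle=\mathbb E\operatorname{tr}_N\big[P^{-1}(\mu+u-\nabla^2\hat H(x))\big]-\mathbb E\langle\mathsf s,P^{-1}v_{t_0}\rangle .$$
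By Lemma A(i), the first term on the right is at most $1+K\beta u^{-3/2}+o(1)$. The second is at most $\big(4u^{-1}\mathbb E\langle\mathsf s,P^{-1}\mathsf s\rangle\big)^{1/2}$ in absolute value. So $\mathbb E\langle\mathsf s,P^{-1}\mathsf s\rangle\le1+o_\beta(1)$.

With high probability $\sigma(y)=\bar\sigma+O(\beta^{1/6})$, so $\mu+u-2\sigma(y)\ge u/2$. By Lemma A(ii) and (A3),
$$\mathbb E\operatorname{tr}_N\log P\le\log\bar\sigma+\tfrac12+(\mu-2\bar\sigma)_+/\bar\sigma+o_\beta(1).$$

*Conclusion.* By (2), the energy is $e_2+e_3\ge(\mu-1)/3-o_\beta(1)$. Therefore
$$F(t_0)\ge\frac{\mu-1}3-\frac{(\mu-2\bar\sigma)_+}{2\bar\sigma}+\frac12\log\frac{2\pi}{\bar\sigma}+\frac14+c_1-o_\beta(1).$$
The right side increases with $\mu$. Lemma D2 then gives $F(t_0)\ge F_*+c_1-o_\beta(1)$. Take $c_0=c_1/2$. ∎

## Appendix E: The complexity of the states at late times

Define
$$E_{\rm alg}(q)=\int_0^q\sqrt{Q''}=\frac{Q''(q)^{3/2}-a^{3/2}}{3b},\qquad\Psi(y)=E_{\rm alg}(|y|^2)-h(y).$$
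Thus $\Psi$ measures the energy deficit relative to the algorithmic threshold of [12,13]. Its gradient for $\langle\cdot,\cdot\rangle$ is $\nabla\Psi(y)=2\sigma(y)y-\nabla H(y)$. Its Hessian is at least $2\sigma(y)-A(y)$ and has norm at most $K\sigma(y)$.

### 1. Few reachable points lie near the algorithmic threshold

**Lemma E.** *Let $\eta>0$ be smaller than an absolute constant, and fix a sequence of regular $H$. Let $z$ be a function of a standard Gaussian vector with finitely or countably many coordinates, Lipschitz for the Euclidean norms with a constant independent of $N$. Suppose that $|z|\le2$, $|\mathbb Ez|\to0$ and $\mathbb E|z|^2\to q\le1$. Then $\mathbb E\Psi(z)\ge-o(1)$.*

*If moreover $\mathbb E\Psi(z)\le\eta^3/b$, there is a set $\mathcal N$ of at most $e^{K\sqrt\eta N}$ points such that $\operatorname{dist}(z,\mathcal N)^2\le K\eta/\beta$ with probability tending to one.*

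*Proof.* **Step 1: a Jensen inequality.** Let $y$ be any bounded $L$-Lipschitz function of a standard Gaussian vector. Realize that vector as a Brownian motion at time $1$, and let $M_r$ be the conditional expectation of $y$ at time $r$. The quadratic variation of $M$ has a matrix density $\mathsf G_r\preceq L^2I$. By Itô's formula and Lemma A(i)–(ii), the drift of $\Psi(M_r)$ is at least
$$\tfrac12\operatorname{tr}_N\big[(2\sigma(M_r)-A(M_r))\,\mathsf G_r\big]\ge-o(1).$$
Hence
$$\Psi(\mathbb Ey)-o(1)\le\mathbb E\Psi(M_r)\le\mathbb E\Psi(y)+o(1). \tag{E1}$$
Taking $y=z$ proves the first assertion.

**Step 2: a chain of approximate critical points.** From now on, $M$ is the martingale of $z$. Put
$$\sigma_j=\sqrt a+j\eta,\qquad q_j=(\sigma_j^2-a)/(2b),\qquad\theta_j=\eta\sigma_j/b,$$
so that $q_j-q_{j-1}<\theta_j$. Let $j_*$ be the last index with $q_j<q$. Put $z_0=0$. For $1\le j\le j_*$, let $z_j=M_{r_j}$, where $r_j$ is chosen so that $\mathbb E|M_{r_j}|^2=q_j$. By orthogonality of increments and Gaussian concentration, with high probability
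$$|z_j|^2=q_j+o(1),\qquad|z_j-z_{j-1}|^2\le\theta_j,\qquad|z-z_{j_*}|^2\le\theta_{j_*+1}.$$

Apply (E1) to $y=z_j-\vartheta\nabla\Psi(z_j)$ with $\vartheta=c/\sigma_j$. For small $c$ we have $|y|\le2|z_j|$ with high probability. Put $\mathsf g=\mathbb E|\nabla\Psi(z_j)|^2$. Taylor's formula at $0$ and at $z_j$ gives, up to $o(1)$,
$$-K\sigma_j\vartheta^2\mathsf g\le\Psi(\mathbb Ey)\le\mathbb E\Psi(y)\le\eta^3/b-\vartheta\mathsf g+K\sigma_j\vartheta^2\mathsf g .$$
So $\mathsf g\le K\sigma_j\eta^3/b=K\eta^2\theta_j$. By concentration, $z_j$ lies with high probability in
$$\mathcal S_j=\big\{y:\ |y|^2=q_j+o(1),\ |\nabla\Psi(y)|^2\le K\eta^2\theta_j\big\}.$$

**Step 3: a local count.** Write $\theta=\theta_j$. We claim that a $\sqrt\theta$-separated subset $\mathcal X$ of $\mathcal S_j$, contained in a ball of radius $3\sqrt\theta$, has at most $\exp(K(\eta/\sigma_j)^{3/2}N)$ points.

Use Lemma A with $\rho=\eta\theta_1$. Let $y$ be uniform on $\mathcal X$, with mean $\bar y$, and put $w=y-\bar y$. We may assume that $w$ is $\rho'$-spread. Indeed, suppose the variance in a unit direction $v$ exceeds $\rho'$. Split $\mathcal X$ into slabs of width $\sqrt{\rho'}/2$ along $v$. Some slab contains a fraction of $\mathcal X$ bounded below independently of $N$, and has total variance smaller by $\rho'/2$. Replace $\mathcal X$ by this slab. This can happen only a bounded number of times.

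We have $|w|^2\le36\theta$ and $\sigma_j/2\le\sigma(\bar y)\le\sigma_j+o(1)$. Put
$$\mathsf p=\mathbb E\big\langle w,(2\sigma(\bar y)-A(\bar y))w\big\rangle .$$
Since $\nabla H(y)=\nabla H(\bar y)+A(\bar y)w+\nabla H_3(w)$, the definition of $\mathcal S_j$ gives
$$\mathsf p-3\,\mathbb Eh_3(w)\le\mathbb E\langle\nabla\Psi(y),w\rangle+o(1)\le K\eta\theta .$$
On the other hand, (A2) gives
$$3\,\mathbb Eh_3(w)\le\mathsf p/2+Kb\theta^2/\sigma_j+\rho\le\mathsf p/2+K\eta\theta .$$
Thus $\mathsf p\le K\eta\theta$. By (A1), also $\mathbb E\langle w,(2\sigma(\bar y)-A(\bar y))_+w\rangle\le K\eta\theta$.

Let $\mathcal E$ be the spectral subspace on which $A(\bar y)\ge2\sigma(\bar y)-K'\eta$, for a large absolute constant $K'$. By Markov's inequality, at least half of the vectors $w$ are within $\sqrt\theta/4$ of $\mathcal E$. Their projections on $\mathcal E$ are $\sqrt\theta/2$-separated and have norm at most $6\sqrt\theta$. So there are at most $25^{\dim\mathcal E}$ of them. By Lemma A(ii) and the square-root edge of the semicircle, $\dim\mathcal E\le K(\eta/\sigma_j)^{3/2}N$. This proves the claim.

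**Step 4: chaining.** Put $\mathcal N_0=\{0\}$. Let $\mathcal N_j$ be a maximal $\sqrt{\theta_j}$-separated set among the points of $\mathcal S_j$ within $3\sqrt{\theta_j}$ of $\mathcal N_{j-1}$. By induction, $z_j$ is within $\sqrt{\theta_j}$ of $\mathcal N_j$ with high probability. By Step 3,
$$N^{-1}\log|\mathcal N_{j_*}|\le K\sum_{j\ge1}\Big(\frac{\eta}{1+j\eta}\Big)^{3/2}\le K\sqrt\eta .$$
Since $\theta_{j_*+1}\le K\eta/\beta$, we may take $\mathcal N=\mathcal N_{j_*}$. ∎

### 2. Proof of Proposition 3

Let $\eta$ be a small absolute constant, and put $\eta_0=\eta^3$. Fix $(a,\beta)$ and suppose that no $L$ works. Then for each integer $L=j$ there are a solution of (1) and a time $t_j$ that satisfy the hypotheses, with $\Lambda(t_j)<2\sqrt a+\eta_0$.

**Step 1: the stationary regime.** Pass to a subsequence and use Lemma C(ii). The functions $\mu(t_j+\cdot)$ and $e_3(t_j+\cdot)$ converge locally uniformly to constants $\mu$ and $e_3$. By Lemma C(i),
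$$C(t,s)-1+\int_s^tR(t,u)\,du\to0$$
locally uniformly around $t_j$. This relation and the equation for $R$ form a closed Volterra system in the lag $t-s$, whose limiting coefficients do not depend on the time origin. By Gronwall's lemma, $C$ and $R$ converge locally uniformly to functions $C_\infty$ and $R_\infty=-C_\infty'\ge0$ of the lag alone.

Let $q=C_\infty(\infty)<1$. Since $b(1-q^3)\le3e_3\le K\beta$, we have $1-q\le K/\beta$. Integrating the equation for $R_\infty$ over $(0,\infty)$ gives $\mu=1/(1-q)+Q'(1)-Q'(q)$. Equivalently,
$$\mu=\nu+b(1-q)^2,\qquad\nu:=\frac1{1-q}+(1-q)Q''(q)\ge2\sqrt{Q''(q)}. \tag{E2}$$

**Step 2: the center of the state.** Apply Lemma C(iii) with $u=t_j$ to obtain an interval $J$ of length $\ell$. Let $\operatorname{avg}$ denote the average over $t\in J$, and put $z=\operatorname{avg}x_t$. For the rest of the proof, $o(1)$ denotes a term that vanishes when $N$, $j$, $n$ and $\ell$ are sent to infinity in this order.

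Write $R_t=R(t,\cdot)$ and $C_t=C(t,\cdot)$. For $p,p',p''\in\{t,z\}$, put
$$[p;p',p'']=b\operatorname{avg}\int R_pC_{p'}C_{p''}\,du .$$
By (B1) and polarization, up to $o(1)$,
$$e_3=[t;t,t],\qquad h_3(z)=[z;z,z],\qquad\operatorname{avg}\langle\nabla H_3(x_t),z\rangle=[z;t,t]+2[t;t,z].$$

On $u\le t_j$ we have $C_t-C_z=o(1)$ uniformly. Also $\int R_pC_{p'}\le K$, by positivity and (B1) applied to $h_2(x_t+z)$. Since $\operatorname{avg}R_t=R_z$, the range $u\le t_j$ contributes the same amount to all four brackets, up to $o(1)$.

On $t_j<u\le\sup J$ we may use $C_\infty$ and $R_\infty$, and $C_z=q+o(1)$. This range contributes $b(1-q^3)/3$ to $[t;t,t]$, and $bq(1-q^2)/2$ to $[t;t,z]$. It contributes $bq^2(1-q)$ to each of the other two brackets. Hence, up to $o(1)$,
$$3e_3=3h_3(z)+b(1-q)^2(1+2q),\qquad\operatorname{avg}\langle\nabla H_3(x_t),z\rangle=3h_3(z)+bq(1-q)^2 .$$

Now average (3) over $J$ and take the inner product with $z$. The boundary and noise terms are $O(\ell^{-1/2})$, and $|z|^2=q+o(1)$. This gives
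$$\mu q=2h_2(z)+3h_3(z)+bq(1-q)^2+o(1),$$
that is, $h_3(z)=\nu q-2h(z)+o(1)$. Substituting into $2e_2=\mu-1-3e_3+o(1)$ and using (E2), we find
$$2e_2=a(1-q)^2-2\nu q+6h(z)+o(1).$$
Therefore
$$\Lambda(t_j)=\frac{\nu\,Q''(q)-6b\,h(z)}a+o(1)\ge2\sqrt a+\frac{6b}{a}\Psi(z)+o(1).$$
Our assumption on $\Lambda(t_j)$ forces $b\Psi(z)\le\eta^3/3+o(1)$.

**Step 3: the free entropy is too small.** Given $H$, the vector $z$ is a Lipschitz function of the Gaussian data $(x^*,g,B)$, by Gronwall's lemma. Projecting it onto $\{|z|\le2\}$ changes it with vanishing probability. Independent runs are orthogonal, so $|\mathbb E[z\mid H]|\to0$ in probability. Thus Lemma E applies for all $H$ outside a set of vanishing probability. On that set we take $\mathcal N=\{0\}$. Exceptional events are negligible below, because all moments of $|x_t|$ are bounded.

Let $y$ be the point of $\mathcal N$ closest to $z$, and put $w_t=x_t-z$. Then $|z-y|^2\le K\eta/\beta$ and $\sigma(y)=\bar\sigma+O(\sqrt\beta)$. Also
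$$\operatorname{avg}w_t=0,\qquad|w_t|^2=1-q+o(1),\qquad\operatorname{avg}_{t,s}\langle w_t,w_s\rangle^2=o(1).$$
By Taylor's formula and Lemma A(i),
$$\operatorname{avg}h(x_t)\le h(z)+\tfrac12\operatorname{avg}\langle w_t,A(y)w_t\rangle+K\beta^{-1/2}+o(1).$$

Let $P=I+(2\sigma(y)-A(y))_+$. Given $H$, revealing $y$ lowers the entropy per coordinate by at most $K\sqrt\eta$. Comparison with the Gaussian law $\mathcal N(y,P^{-1})$ then gives
$$S(x_t\mid H,x^*)\le S(x_t\mid H)\le K\sqrt\eta+\tfrac12\log2\pi+\tfrac12\mathbb E\big[\langle x_t-y,P(x_t-y)\rangle-\operatorname{tr}_N\log P\big].$$
The average of the quadratic term is at most $\operatorname{avg}\langle w_t,Pw_t\rangle+K\eta$. By Lemma A(ii) and (A3), $\operatorname{tr}_N\log P\ge\log\sigma(y)+\frac12-o(1)$.

We have $A(y)+P=1+2\sigma(y)+(A(y)-2\sigma(y))_+$. Given the whole path, $w_t$ with $t$ uniform in $J$ is $o(1)$-spread, because
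$$\operatorname{avg}\langle w_t,v\rangle^2\le\big(\operatorname{avg}_{t,s}\langle w_t,w_s\rangle^2\big)^{1/2}\qquad\text{for }|v|=1 .$$
So the positive part contributes $o(1)$, by (A1). Add the energy and entropy bounds, and use $\mathbb Eh(z)\le E_{\rm alg}(q)+o(1)$ from Lemma E:
$$\operatorname{avg}F(t)\le E_{\rm alg}(q)+\bar\sigma(1-q)+\tfrac12\log(2\pi/\bar\sigma)-\tfrac14+K\sqrt\eta+K\beta^{-1/2}+o(1).$$
Since $1-q\le K/\beta$, the first two terms sum to at most $E_{\rm alg}(1)+K/\beta\le\frac23\bar\sigma+K/\beta$. Hence
$$\operatorname{avg}F(t)\le F_*+K\sqrt\eta+K\beta^{-1/2}+o(1).$$

On the other hand, $F+Q(m)$ is nondecreasing and $m\le1/j$. Proposition 2 therefore gives $F(t)\ge F_*+c_0-o(1)$ on $J$. The constants $K$ and $c_0$ are absolute, so the two bounds contradict each other once $\eta$ is small and $\beta$ is large. ∎
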